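# An elementary proof of the convergence rate for error density estimation in sparse linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the uniform convergence rate stated by Zou and Cui (2020) for the kernel estimator of the error density based on refitted cross-validation. The density is Lipschitz with sub-exponential tails, and the kernel has compact support and bounded variation. The selected models have size $O(n^\gamma)$ and contain the active variables. The covariates satisfy an eigenvalue condition and have slightly more than $4k$ moments, with $\gamma+1/k<1$. If $h_n\to0$ and $nh_n/\log n\to\infty$, the uniform error is almost surely $O(\sqrt{\log n/(nh_n)}+n^{-(1-\gamma)/2}\log^\kappa n+h_n)$ for a constant $\kappa$, which implies the original bound. The proof rests on Bayes' formula and Markov's inequality and uses no empirical process theory. It also avoids a step of the original argument that is not valid as written.

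**Keywords** Sparse linear model · Error density · Refitted cross-validation · Uniform convergence rate · Decoupling

## 1 Introduction

Regression errors are not observed, so their density has to be estimated from residuals. For the classical linear model, the kernel method was studied by Chai and Li (1993). When the number of parameters grows, the dependence among the residuals becomes important; see Mammen (1996) and Chen and Lockhart (2001) on their empirical distribution. When the covariates outnumber the observations, Fan et al. (2012) proposed refitted cross-validation (RCV), which selects variables on one part of the sample and fits them on the other.

Zou and Cui (2020), referred to below as ZC, applied the kernel method to RCV residuals. Their central result, Theorem 3, relates the uniform convergence rate to the sparsity. Their proof, the only one we know, bounds the distance between residuals and errors by truncation and Bernstein's inequality. It then brackets the estimator by monotone functions and controls the brackets through covering numbers and Theorem 37 in Chapter 2 of Pollard (1984). Finally, it invokes the theory of the estimator based on the true errors. The bracketing step loses a factor $1/h_n$, as Remark 3 explains.

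In this paper we compare the estimator with the density directly, using a single inequality. It says that, in a sum over the sample, the fitted values may be treated as if they were independent of the errors. The reason is that a small fraction of the errors can be regarded as Gaussian, and these hide the influence of any other error on the fit. The proof of the rate consists of Lemmas 1–3 and a union bound over a grid, and it quotes no concentration inequality or result on density estimation. Consistency and asymptotic normality follow with little extra work.

Several ideas are borrowed. The leverage bound in Lemma 1 follows ZC. Lemma 2 uses the "golfing" device of Gross (2011). In Lemma 3, splitting off a component of a distribution goes back to Nummelin (1978), and the exponential martingale argument is that of Freedman (1975). That the other terms of a sum can hide a given term is the idea of noiseless privacy (Duan 2009; Bhaskar et al. 2011). Conditioning on a private output and then exposing the observations one at a time comes from the study of generalization under differential privacy (Dwork et al. 2015; Jung et al. 2020; Steinke et al. 2023). Our contribution is to apply these ideas to least squares residuals.

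Section 2 defines the estimator. Section 3 gives the conditions and theorems, and Section 4 contains the proofs.

## 2 Methodology: the refitted kernel estimator

Let
$$y_i=X_i^{\mathrm T}\beta+e_i,\qquad i=1,\dots,n,$$
where the $X_i\in\mathbb R^p$ are i.i.d. The errors are i.i.d., independent of the covariates, and have mean zero and density $f$. Put $M_0=\{j:\beta_j\ne0\}$.

Split the sample, independently of the data, into two parts of sizes $n_1=[bn]$ and $n_2=n-n_1$, where $0<b<1$. We call these the halves. Let $\hat M_j$ be the model selected from half $j$. Let $P^{(1)}$ and $P^{(2)}$ be the orthogonal projections onto the column spaces of $X^{(1)}_{\hat M_2}$ and $X^{(2)}_{\hat M_1}$. Then $P^{(j)}$ is independent of the error vector $e^{(j)}$ of half $j$.

On the screening event $\mathcal E_n=\{M_0\subset\hat M_1\cap\hat M_2\}$, the residual vector $(I-P^{(j)})y^{(j)}$ equals $(I-P^{(j)})e^{(j)}$. ZC identify these two vectors in their definition, and we work with the second, as their proofs do (see Remark 2). Thus
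$$\hat e_i=e_i-\Delta_i,\qquad \Delta^{(j)}=P^{(j)}e^{(j)},\qquad \hat f_n(u)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{\hat e_i-u}{h_n}\Big).$$
We write $f_n$ for the same estimator with $e_i$ in place of $\hat e_i$.

## 3 Asymptotics of the estimator

We use the following conditions.

- $\mathbf C_0$. $\Pr(\mathcal E_n)\to1$. Almost surely, $\#\hat M_j\le d_n$ for $j=1,2$ and all large $n$, where $d_n=O(n^\gamma)$ is nonrandom and $0\le\gamma<1$.
- $\mathbf C_1$. $K$ is a probability density of bounded variation that vanishes outside $[-R,R]$ for some $R\ge1$. Also $h_n\to0$ and $nh_n/\log n\to\infty$.
- $\mathbf C_2$. For some $k>1$, $\sup_jE[X_{1j}^{4k}(\log^+X_{1j}^2)^2]\le C$. Almost surely, for all large $n$, $j=1,2$ and $1\le\#M\le d_n$, we have $\lambda_{\min}(n_j^{-1}X_M^{(j)\mathrm T}X_M^{(j)})\ge\lambda_0/2>0$.
- $\mathbf C_3$. $E\exp(t|e_1|)<\infty$ for some $t>0$.

**Remark 1** These are the conditions of ZC, with $d_n$ standing for their bound $cs$ on the model size. Our $\mathbf C_1$ is weaker: they also require $K$ to be symmetric, $K'$ to be bounded away from finitely many jumps, and $nh_n/\log^4n\to\infty$. We state the eigenvalue bound for each half, which is how their proof uses it. Remark 5 shows that the bound for the whole sample is enough.

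When $\gamma<1-1/k$, fix an integer $T>5/(1-\gamma-1/k)$ and put
$$\kappa=2T+4,\qquad a_n=n^{-(1-\gamma)/2}\log^\kappa n,\qquad c_n=n^{-(1-1/k-\gamma)/2}\log n .$$
Note that $a_n=o(c_n)$ and $c_n\to0$. The theorems are numbered as in ZC, and Theorem 3 is the main one.

**Theorem 1** *Assume $\mathbf C_0$–$\mathbf C_3$ and $\gamma<1-1/k$. If $f$ is continuous at $u$, then $\hat f_n(u)\to f(u)$ a.s.*

**Theorem 2** *Assume $\mathbf C_0$–$\mathbf C_3$ and $\gamma<1-1/k$. If $f$ is uniformly continuous, then $\sup_u|\hat f_n(u)-f(u)|\to0$ a.s.*

**Theorem 3** *Assume $\mathbf C_0$–$\mathbf C_3$ and $\gamma<1-1/k$. If $f$ is Lipschitz on $\mathbb R$, then almost surely*
$$\sup_{u\in\mathbb R}|\hat f_n(u)-f(u)|=O\Big(\sqrt{\frac{\log n}{nh_n}}+a_n+h_n\Big).$$
*In particular, the supremum is $O(\log n/\sqrt{nh_n}+c_n+h_n)$ a.s., which is Theorem 3 of ZC.*

**Remark 2** The estimator computed from the $y_i$ equals $\hat f_n$ on $\mathcal E_n$. So the almost sure conclusions hold for it if $\mathcal E_n$ occurs for all large $n$ a.s., and they hold in probability under $\mathbf C_0$ alone. This distinction cannot be removed. A selector that returns the empty model on independent events of probability $1/n$ is allowed by $\mathbf C_0$, and it makes the computed estimator target the density of $y_1$ infinitely often.

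**Remark 3** Lemma 3 of ZC writes $K=K_1-K_2$ with $K_1,K_2$ increasing, and then treats $K_1$ as compactly supported and dominated by $K$. A nonconstant increasing function cannot have compact support. In fact, at a continuity point $u$ of $f$ with $f(u)>0$, the mean of their bracket satisfies
$$\frac1{h_n}E\Big[K_1\Big(\frac{e_1+c_n-u}{h_n}\Big)-K_1\Big(\frac{e_1-u}{h_n}\Big)\Big]\sim f(u)\{K_1(\infty)-K_1(-\infty)\}\frac{c_n}{h_n},$$
whereas $O(c_n)$ is needed. Nor can any argument succeed that uses only $\max_i|\hat e_i-e_i|\le c_n$. Rounding the errors to multiples of $c_n$ respects this bound, and it destroys uniform consistency when $h_n=o(c_n)$. Our Lemma 3 supplies the additional information.

**Theorem 4** *Assume $\mathbf C_0$–$\mathbf C_3$ and $\gamma<1-1/k$. Suppose that $f(u)>0$, that $|f(x)-f(u)|\le C|x-u|$ for $x$ near $u$, that $nh_n^3\to0$, and that $c_n\log^2n/h_n\to0$. Then*
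$$\sqrt{nh_n}\,\{\hat f_n(u)-f_n(u)\}\to0\quad a.s.,$$
*and $\sqrt{nh_n/v}\,\{\hat f_n(u)-f(u)\}\xrightarrow{d}N(0,1)$, where $v=f(u)\int K^2$.*

**Remark 4** By Theorem 4, $\hat f_n(u)$ obeys the law of the iterated logarithm whenever $f_n(u)$ does. For $f_n$ that law is the subject of Hall (1981), and we do not reprove it. We also do not treat Theorem 5 of ZC, on smooth functionals, or the limiting case $1/k=0$ mentioned in their Remark 2, for which our bound has a larger power of $\log n$.

## 4 Appendix: Proofs of the main results

Write $L=\log n$, $h=h_n$ and $\rho_n=n^{\gamma+1/k-1}$. Throughout, $n$ is large, and $C$ denotes constants that depend only on the fixed quantities in the assumptions. The symbol $\preceq$ is the semidefinite order. A probability is *negligible* if it is $O(n^{-a})$ for every $a$.

A projection matrix $P$ of order at most $n$ is *admissible* if its rank is at most $d_n$ and $\max_iP_{ii}\le C_1^2\rho_n$, where the constant $C_1$ is fixed in Lemma 1. For such a matrix, the Cauchy–Schwarz inequality gives
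$$\sum_i\sqrt{P_{ii}}\le\sqrt{n\operatorname{tr}P}\le Cn^{(1+\gamma)/2}.\tag{1}$$

By Lemma 1 and the independence of $P^{(j)}$ and $e^{(j)}$, we may argue on one half at a time, with $P$ nonrandom and admissible and $\Delta=Pe$. If a bound fails with summable probability, uniformly in such $P$, then by the Borel–Cantelli lemma it holds a.s. for all large $n$ on both halves. We then add the two halves without further comment.

**Lemma 1** *Almost surely, for all large $n$, $P^{(1)}$ and $P^{(2)}$ are admissible, and*
$$\max_i|\Delta_i|\le C_1c_n,\qquad \frac1n\sum_i|\Delta_i|\le Ca_n.\tag{2}$$

*Proof* Consider one half and condition on the other, so that the selected model $M$ is fixed. We may assume $1\le\#M\le d_n$. Let $Z_i=|X_{iM}|^2/\#M$. The function $\psi(x)=(x^k\log^+x)^2$ is convex and nondecreasing, so $E\psi(Z_i)\le C$ by Jensen's inequality. Hence
$$\Pr\big(\max_iZ_i>n^{1/k}\big)\le Cn/\psi(n^{1/k})\le C/(nL^2),\tag{3}$$
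which is summable. By $\mathbf C_2$, eventually $P_{ii}\le C|X_{iM}|^2/n\le C_1^2\rho_n$ for a suitable $C_1$.

Now fix an admissible $P$. By $\mathbf C_3$ and $Ee_1=0$, we have $E\exp(te_1)\le\exp(Ct^2)$ for small $|t|$. If $P_{ii}>0$, the coefficients $P_{ij}/\sqrt{P_{ii}}$ have squares summing to one, and they are bounded in absolute value by $\sqrt{P_{jj}}=o(1)$. Therefore $E\exp(\pm3\Delta_i/\sqrt{P_{ii}})\le C$, and
$$\Pr(|\Delta_i|>L\sqrt{P_{ii}})\le Cn^{-3}.$$
If $P_{ii}=0$, then $\Delta_i=0$. A union bound and (1) give (2). □

**Lemma 2** *Let $v_j\in\mathbb R^d$, with $d\le n$, satisfy $\sum_jv_jv_j^{\mathrm T}=I$ and $|v_j|^2\le C\rho_n$. Let $B$ contain each index independently with probability $\alpha=1/(2L^2)$, and put $W=\sum_{j\in B}v_jv_j^{\mathrm T}$. Then $W\succeq C^{-1}L^{-4T}I$ with probability $1-O(n^{-4})$.*

*Proof* Realize $B$ as the union of $T$ independent random sets $B_t$, each containing every index independently with probability $\theta$. Then $\theta\ge\alpha/T$. Put $Y_t=\sum_{j\in B_t}v_jv_j^{\mathrm T}$ and $Q_t=I-Y_t/\theta$. We have $0\preceq Y_t\preceq W\preceq I$, so $\|Q_t\|\le1/\theta$. Moreover,
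$$EQ_t^2=\frac{1-\theta}{\theta}\sum_j|v_j|^2v_jv_j^{\mathrm T}\preceq\frac{C\rho_n}{\theta}I.$$
By independence, the squared Frobenius norm of $Q_T\cdots Q_1$ has mean at most $n(C\rho_n/\theta)^T=O(n^{-4})$. So $\|Q_T\cdots Q_1\|\le1/2$ with probability $1-O(n^{-4})$. In that case, for every unit vector $w$,
$$\frac12\le|w-Q_T\cdots Q_1w|=\Big|\sum_{t=1}^TQ_T\cdots Q_{t+1}\frac{Y_tw}{\theta}\Big|\le T\theta^{-T}(w^{\mathrm T}Ww)^{1/2},$$
since $|Y_tw|^2\le w^{\mathrm T}Y_tw\le w^{\mathrm T}Ww$. □

**Lemma 3** *Suppose that $\mathbf C_3$ holds and that $f$ is bounded away from zero on some interval. Let $P$ be nonrandom and admissible. Let $g:\mathbb R^2\to[-1,1]$ be measurable, with $\int|g(x,t)|f(x)\,dx\le m$ for every $t$, and put $\bar g(t)=\int g(x,t)f(x)\,dx$. Then, with probability $1-O(n^{-4})$,*
$$\Big|\sum_i\{g(e_i,\Delta_i)-\bar g(\Delta_i)\}\Big|\le C\big(\sqrt{nmL}+L+nma_n\big).\tag{4}$$
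*The constants do not depend on $P$, $g$ or $m$.*

By scaling, the lemma applies to any uniformly bounded family of functions $g$.

*Proof* Put $\xi_i=g(e_i,\Delta_i)-\bar g(\Delta_i)$, so that $|\xi_i|\le2$.

*Step 1: make some errors Gaussian.* Let $f$ be bounded away from zero on an interval $J$ with midpoint $x_0$. Let $\phi$ be the $N(x_0,L^{-2})$ density, and let $\phi_J$ be $\phi$ conditioned on $J$. Since $\phi_J\le L$, we have $L^{-2}\phi_J\le f$. Thus $f=L^{-2}\phi_J+(1-L^{-2})f_1$ for some density $f_1$.

Generate the errors as follows. Put each index independently into $A$, $B$ or $D$, with probabilities $1/2$, $\alpha$ and $1/2-\alpha$, and draw $e_i$ from $f$, $\phi_J$ or $f_1$, respectively. The errors are then i.i.d. with density $f$, and $A$ is a uniformly random subset independent of them. So $\sum_{i\in A}\xi_i$ and $\sum_{i\notin A}\xi_i$ have the same law, and it suffices to bound the first.

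Now replace $\phi_J$ by $\phi$ on $B$. On $A$, replace $f$ by the density $f_0$ obtained by conditioning $f$ on $[-L^2,L^2]$. By $\mathbf C_3$ and the Gaussian tail bound, these replacements change the joint law by a negligible amount in total variation. Also $f_0\le2f$ and $\int|f_0-f|\le1/n$.

*Step 2: apply Bayes' formula.* Write $P_{ij}=v_i^{\mathrm T}v_j$, where $v_i\in\mathbb R^d$, $d=\operatorname{rank}P$ and $\sum_iv_iv_i^{\mathrm T}=I$. Condition on the errors in $D$ and on a partition for which the conclusion of Lemma 2 holds. Put
$$z_i=LW^{-1/2}v_i,\qquad G=\sum_{j\in B}z_j(e_j-x_0),\qquad S=G+\sum_{i\in A}z_ie_i.$$
Then $|z_i|\le CL^{2T+1}\sqrt{P_{ii}}$, and $G$ is a standard normal vector independent of $(e_i)_{i\in A}$. Since $S$ differs from $LW^{-1/2}\sum_jv_je_j$ by a constant, $\Delta$ is a function of $S$.

For $i\in A$, let $\mathcal H_i$ be the $\sigma$-field generated by $S$ and the $e_j$ with $j\in A\setminus\{i\}$. The vector $S_i=G+z_ie_i$ is $\mathcal H_i$-measurable. By Bayes' formula, the density of $e_i$ given $\mathcal H_i$ is proportional to $f_0(x)\exp(-|S_i-z_ix|^2/2)$, and hence to
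$$f_0(x)\exp\big(x\,z_i^{\mathrm T}S_i-x^2|z_i|^2/2\big).$$

Let $\Omega_i=\{|z_i^{\mathrm T}S_i|\le L|z_i|\}\in\mathcal H_i$. Since $|z_i||e_i|\le1$, the probability $\Pr(\Omega_i^c)\le\Pr(|N(0,1)|>L-1)$ is negligible. On $\Omega_i$, the exponent above is $O(L^3|z_i|)=O(L^\kappa\sqrt{P_{ii}})=o(1)$, uniformly for $|x|\le L^2$. The conditional density is therefore $f_0(x)\{1+O(L^\kappa\sqrt{P_{ii}})\}$. As $\Delta_i$ is $\mathcal H_i$-measurable, it follows that on $\Omega_i$
$$|E(\xi_i\mid\mathcal H_i)|\le CmL^\kappa\sqrt{P_{ii}}+1/n,\qquad E(\xi_i^2\mid\mathcal H_i)\le Cm.\tag{5}$$

*Step 3: add the terms.* All sums in this step are over $A$. Reveal $S$ first, and then the errors in $A$ in increasing order of index. Let $E_i$ denote conditional expectation just before $e_i$ is revealed. The $\sigma$-field at that moment is contained in $\mathcal H_i$, and it determines the earlier $\xi_j$.

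By Markov's inequality, $\sum_iE_i1_{\Omega_i^c}\le1$ outside an event of negligible probability. Then (5) and (1) give
$$\sum_i|E_i\xi_i|\le C(nma_n+1),\qquad\sum_iE_i\xi_i^2\le C(nm+1).$$

For $|\lambda|\le1/2$, the inequality $\exp(x)\le1+x+x^2$ on $[-1,1]$ shows that
$$E\exp\sum_i\big(\lambda\xi_i-\lambda E_i\xi_i-\lambda^2E_i\xi_i^2\big)\le1.$$
Apply Markov's inequality with $\pm\lambda$, where $\lambda>0$. With probability at least $1-2n^{-4}$,
$$\Big|\sum_i\xi_i\Big|\le\sum_i|E_i\xi_i|+\lambda\sum_iE_i\xi_i^2+\frac{4L}{\lambda}.$$
The choice $\lambda=\frac12\sqrt{L/(nm+L)}$ gives (4). □

**Proof of Theorem 1** Suppose first that $f(u)>0$, so that $f$ is bounded away from zero near $u$. Apply Lemma 3 to
$$g(x,t)=K((x-t-u)/h)\,1\{|t|\le C_1c_n\},$$
with $m=O(h)$. By (2) and continuity at $u$, almost surely
$$\hat f_n(u)=\frac1n\sum_i\int K(y)f(u+\Delta_i+hy)\,dy+o(1)\to f(u).$$

If $f(u)=0$, only an upper bound is needed. Let $\eta_n$ be the supremum of $f(x)$ over $|x-u|\le Rh+C_1c_n$, so that $\eta_n\to0$. Let $U$ count the indices in one half with $|\hat e_i-u|\le Rh$ and $|\Delta_i|\le C_1c_n$.

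Fix a set $F$ of $q=\lceil L\rceil$ indices, and condition on the other errors. The map $e_F\mapsto\hat e_F$ is affine, with determinant
$$\det(I-P_{FF})\ge1-\operatorname{tr}P_{FF}\ge1/2.$$
So the values of $e_F$ for which every index in $F$ is counted form a set of volume at most $2(2Rh)^q$. On this set the density of $e_F$ is at most $\eta_n^q$. Therefore
$$E[U(U-1)\cdots(U-q+1)]\le2(2Rnh\eta_n)^q.$$
For each $\varepsilon>0$, this gives $\Pr(U\ge q+\varepsilon nh)\le2(2R\eta_n/\varepsilon)^q$, which is summable. Thus $U=o(nh)$ a.s., and $\hat f_n(u)\to0$ because $K$ is bounded. □

**Proof of Theorems 2 and 3** A uniformly continuous density is bounded, and it is bounded away from zero on some interval. Let $\omega$ be the modulus of continuity of $f$. We show that almost surely, for all large $n$,
$$\sup_u|\hat f_n(u)-f(u)|\le C\Big\{\sqrt{\frac L{nh}}+a_n+\frac1n\sum_i\omega(|\Delta_i|+Rh)\Big\}.\tag{6}$$
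Both theorems follow from (6) and (2).

Let $u$ range over the $O(n^2)$ multiples of $1/n$ in $[-n,n]$. Apply Lemma 3 to $g(x,t)=K((x-t-u)/h)$, for which
$$m=h\sup f,\qquad\bar g(t)=h\int K(y)f(u+t+hy)\,dy.$$
The failure probabilities add up to $O(n^{-2})$. Since $|\bar g(t)/h-f(u)|\le\omega(|t|+Rh)$, dividing (4) by $nh$ gives the bound (6) on the grid.

Next let $u\le u'\le u+1/n$, with $u$ on the grid. Let $V(y)$ be the total variation of $K$ on $(-\infty,y]$. Then
$$\Big|K\Big(\frac{x-u'}h\Big)-K\Big(\frac{x-u}h\Big)\Big|\le D_u(x):=V\Big(\frac{x-u}h\Big)-V\Big(\frac{x-u-1/n}h\Big),$$
and $\int D_u=V(\infty)/n$. Lemma 3, with $g(x,t)=D_u(x-t)$ and $m=O(1/n)$, gives $\sum_iD_u(\hat e_i)\le CL$ at all grid points. Thus $|\hat f_n(u')-\hat f_n(u)|\le CL/(nh)$, while $|f(u')-f(u)|\le\omega(h)$. This extends the bound to $[-n,n]$.

Finally, $\mathbf C_3$ and (2) give $\max_i|\hat e_i|\le n/2$ for all large $n$ a.s. So $\hat f_n(u)=0$ for $|u|>n$. For such $u$, averaging $f$ over an adjacent interval of length $h$ gives
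$$f(u)\le\omega(h)+h^{-1}\Pr(|e_1|>n)\le\omega(h)+C/(nh).$$
This proves (6). □

**Proof of Theorem 4** Apply Lemma 3 to
$$g(x,t)=\Big\{K\Big(\frac{x-t-u}h\Big)-K\Big(\frac{x-u}h\Big)\Big\}1\{|t|\le C_1c_n\}.$$
Bounded variation gives $\int|g(x,t)|\,dx\le C_1c_nV(\infty)$, and $f$ is bounded near $u$, so we may take $m=O(c_n)$. The Lipschitz condition and $c_n=o(h)$ give $\bar g(t)=O(h^2)$ uniformly in $t$. Since also $c_na_n=o(h^2)$, almost surely
$$\sqrt{nh}\,|\hat f_n(u)-f_n(u)|=O\Big(\sqrt{nh^3}+\sqrt{\frac{c_nL}h}+\frac L{\sqrt{nh}}\Big).$$
All three terms tend to zero, the last because $h\ge c_n\ge n^{-1/2}$.

The variable $\sqrt{nh}\,f_n(u)$ is a sum of i.i.d. terms bounded by $O((nh)^{-1/2})$, and its variance tends to $v$. Also $\sqrt{nh}\,\{Ef_n(u)-f(u)\}=O(\sqrt{nh^3})\to0$. Lindeberg's theorem completes the proof. □

**Remark 5** Suppose the eigenvalue bound in $\mathbf C_2$ is assumed only for the whole sample. We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). It states that if independent positive semidefinite $d\times d$ matrices have norm at most $r$, and the mean of their sum has least eigenvalue $\mu$, then the least eigenvalue of the sum exceeds $\mu/2$ with probability at least $1-d\exp\{-\mu/(8r)\}$.

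Fix $M$ with $1\le\#M\le d_n$. Put $r=d_nn^{1/k}$ and $\Gamma_i=X_{iM}X_{iM}^{\mathrm T}1\{|X_{iM}|^2\le r\}$. By the assumption and the calculation in (3), $n^{-1}\sum_i\Gamma_i\succeq(\lambda_0/2)I$ with probability at least $1/2$, for large $n$ and uniformly in $M$. Hence $E\Gamma_1\succeq(\lambda_0/4)I$.

The inequality now gives $\lambda_{\min}(n_j^{-1}X_M^{(j)\mathrm T}X_M^{(j)})\ge\lambda_0/8$, except with probability at most $n\exp\{-1/(C\rho_n)\}$, which is summable. By conditioning, $M$ may be the model selected on the other half. This is the only case that Lemma 1 uses.
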